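# THE PRICE OF HIDDEN OPPONENT ACTIONS: A CLASSIFICATION OF ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an unknown zero-sum matrix game played for $T$ rounds against an adaptive opponent. The learner always sees its noisy reward, and it sees the opponent's action with an unknown probability $q$. Regret is measured against the Nash value. We show that every finite game has an exponent $\gamma\in\{0,1/2,1\}$, determined by its optimal strategies, such that missing observations cost a factor $q^{-\gamma}$. Equilibria may be mixed and nonunique. One policy, which knows a bound on a condition number but neither $q$ nor $\gamma$, has regret $O(\log T)$, $O(\log T/\sqrt q)$ and $O(\log T\log\log T/q)$ in the three cases. Without that bound, it loses only an arbitrarily slowly growing factor. For every game with entries in $(-1,1)$, the exponent is exactly that of the hardest problem in which the matrix is either this game or one known alternative. Almost every game without a pure saddle has $\gamma=1/2$, and its optimal regret has order $\log T/\sqrt q$.

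## 1 INTRODUCTION

A player in a repeated game usually knows what it earned, but may only occasionally find out what its opponent did. If the payoffs are also unknown, a poor reward could come from a poor strategy or from a well-chosen reply. How often must the player see its opponent in order to secure the value of the game?

The accumulated shortfall from that value is the *Nash regret*. When opponent actions are always observed, Shimkin & Shwartz (1995) study it within known finite families, and O'Donoghue et al. (2021) bound it by $\widetilde O(\sqrt T)$ for unknown matrices. Maiti et al. (2025) obtain a polylogarithmic bound under bandit feedback for $2\times2$ games. Zhang (2026) obtains $O(\log^2T)$ for every fixed matrix. When actions are never observed, Ito et al. (2026) prove logarithmic regret at a strict pure saddle and show that other games can force order $\sqrt T$.

Anonymous (2026) connects these two models by revealing each opponent action with probability $q$. That work uses the weaker benchmark of the best payoff that a single row can guarantee. It proves a general $\log T/q$ bound, shows that this bound is tight on one family, and attains $\log T/\sqrt q$ on a particular $2\times2$ family. It leaves open what determines the dependence on $q$ in other games. For the Nash value, the best available general bound is $O(\log^2T/q)$, obtained by running Zhang's policy on the revealed rounds.

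We determine the dependence on $q$ for the Nash value in every finite game. As in the classification of partial monitoring (Bartók et al., 2014), only a few rates occur. Consider an optimal strategy of the opponent. If every best reply to it is optimal for the learner, observations are unnecessary. If securing the value against each column in its support is enough for optimality, the price is at most $q^{-1/2}$. When some optimal opponent strategy fails even this test, the price is $q^{-1}$. The square-root price, previously known on one two-row family, is the typical one.

The square root arises because the two kinds of feedback do different jobs. After $t$ rounds, revealed actions locate an optimal strategy to within $(qt)^{-1/2}$. A gradient learner started there can use the rewards from all rounds. Over the next $t$ rounds it loses about $(qt)^{-1/2}\sqrt t=q^{-1/2}$. The difficulty is that the opponent decides what can be estimated: it can withhold columns or make a necessary row look poor. We design the policy so that each such obstruction gives the learner a surplus that covers the resulting loss.

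Local adjustment around an estimated equilibrium is due to Maiti et al. (2025) and Zhang (2026), who drive it with observed actions. Our fallback for $\gamma=1$ follows Zhang's construction, with a damped update and a mean-square analysis. We also use Exp3.P (Auer et al., 2002) and projected gradient ascent (Zinkevich, 2003). We first state the classification, then give the policy and its analysis, and finally prove the lower bounds.

## 2 MODEL AND CLASSIFICATION

Let $\Delta_S$ be the set of distributions on $S$, let $[k]=\{1,\dots,k\}$, and let $|\cdot|$ be the Euclidean norm. For a matrix $M$, write $M_j$ for column $j$, $M_{S,F}$ for the submatrix with rows $S$ and columns $F$, and $M_F$ when all rows are kept. Its value is $v(M)=\max_x\min_jx^\top M_j$. The sets of optimal row and column strategies are $X(M)$ and $Y(M)$. Strategies on subsets are extended by zero.

A row is *essential* if some $x\in X(M)$ uses it. Column $j$ is *tight* if $x^\top M_j=v(M)$ for all $x\in X(M)$. A vector $a$ *cuts* $X(M)$ if $x^\top a<v(M)$ for some $x\in X(M)$.

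The unknown game is $A\in[-1,1]^{m\times n}$, with $m,n\ge2$, value $v$, and essential rows $S^*$. The protocol is that of Anonymous (2026). In round $t$, the learner selects $p_t\in\Delta_{[m]}$. The opponent, knowing $A$, the full history and $p_t$, selects $J_t$. The learner then draws $I_t\sim p_t$ with fresh randomness and receives $r_t\in[-1,1]$ with conditional mean $A_{I_tJ_t}$. An independent $B_t\sim\mathrm{Bernoulli}(q)$ decides whether $J_t$ is revealed. We call $v-A_{I_tJ_t}$ the *deficit* of the round and define

$$R_T(A,q)=\sup\ \mathbb E\sum_{t=1}^T\big(v-A_{I_tJ_t}\big),\tag{1}$$

where the supremum is over opponents and reward laws.

For $y\in Y(A)$, put

$$X_{\rm col}(y)=\{x\in\Delta_{[m]}:x^\top A_j\ge v\text{ whenever }y_j>0\},\qquad X_{\rm avg}(y)=\{x\in\Delta_{[m]}:x^\top Ay\ge v\}.$$

Then $X(A)\subseteq X_{\rm col}(y)\subseteq X_{\rm avg}(y)$. Against $y$, rewards can identify the largest of these sets, and revealed actions can identify the middle one. Define

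$$\gamma(A)=\begin{cases}0&\text{if }X_{\rm avg}(y)=X(A)\text{ for every }y\in Y(A),\\ 1&\text{if }X_{\rm col}(y)\ne X(A)\text{ for some }y\in Y(A),\\ 1/2&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 1 (The three classes).**

*(a) If $\gamma(A)\le1/2$ and $v(A_F)=v$, then $X(A_F)=X(A)$.*

*(b) $\gamma(A)=0$ if and only if all entries in rows $S^*$ are at least $v$, and every column that equals $v$ throughout $S^*$ is below $v$ on all other rows. Such a game has a pure saddle.*

*(c) A game with a unique equilibrium has exponent $0$ if that equilibrium is pure, and $1/2$ otherwise.*

Appendix A gives the proof. Matching pennies has exponent $1/2$, and appending a column of zeros raises it to $1$. For $\alpha,c>0$, the matrices

$$\begin{pmatrix}0&c\\-\alpha&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\-\alpha&c\end{pmatrix},\qquad\begin{pmatrix}0&0\\-\alpha&0\end{pmatrix}$$

have exponents $0$, $1/2$ and $1$. These are the three behaviors found by Anonymous (2026).

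Our constants depend on a condition number. A *derived matrix* is obtained from $A$ by replacing any set of entries with $1$ and taking a nonempty submatrix. Let $\kappa(A)$ be the least $\kappa\ge1$ such that the following hold for all derived $M,M'$.

- **(K1)** Every row strategy satisfies $\operatorname{dist}(x,X(M))\le\kappa\,(v(M)-\min_jx^\top M_j)$.
- **(K2)** Each of these numbers is zero or has absolute value at least $1/\kappa$:
  - $v(M)-v(M')$;
  - $\max_{x\in X(M)}x_i$;
  - the maximum and minimum of $x^\top a-v(M)$ over $X(M)$, for any derived column $a$ on the rows of $M$;
  - the singular values of $M$ after each column's mean is subtracted from it.

Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. There are finitely many derived matrices, so $\kappa(A)<\infty$ for every $A$, including degenerate games.

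**Theorem 1 (One policy for all three classes).** *Let $L=\lceil10\log(2mnT)\rceil$. There are a policy, given only $m,n,T,\kappa$, and a constant $C=C(m,n,\kappa)$ such that every $A$ with $\kappa(A)\le\kappa$ satisfies*

$$\begin{aligned}R_T(A,q)&\le CL&&\text{if }\gamma(A)=0\text{ and }q\in[0,1],\\ R_T(A,q)&\le CL/\sqrt q&&\text{if }\gamma(A)=1/2\text{ and }q>0,\\ R_T(A,q)&\le CL\log L/q&&\text{if }\gamma(A)=1\text{ and }q>0.\end{aligned}\tag{3}$$

The input $\kappa$ can be removed. Fix any $f(T)\to\infty$, and use the largest integer $\kappa\le T$ with $C(m,n,\kappa)\le f(T)$, or $\kappa=1$ if there is none. This choice tends to infinity. Hence, for every matrix and all $T\ge T_0(A)$, the bounds (3) hold with $f(T)$ in place of $C$, simultaneously for all $q$.

No lower bound can hold for all policies at a single matrix, since a policy might play its optimal strategy from the start. We therefore measure a game by its hardest alternative, as Cai & Low (2015) do in estimation.

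**Theorem 2 (The exponent is exact).**

*(a) Let $A\in(-1,1)^{m\times n}$ have $\gamma=\gamma(A)>0$. There are a matrix $A'$ of the same size and exponent, and $c>0$, such that for all $q\in[0,1]$, all $T$, and every policy,*

$$\max\{R_T(A,q),R_T(A',q)\}\ge c\min\{\sqrt T,\ q^{-\gamma}\}.$$

*The policy may know $A$, $A'$ and $q$.*

*(b) For any two matrices $A,A'$ of the same size, a policy knowing $A,A',q,T$ attains on both the line of (3) for $\gamma(A)$, with a constant depending only on the pair.*

For example, to improve on $\sqrt T$ by a power of $T$, the three classes require no observations, $T^{\varepsilon}$ observations, and $T^{1/2+\varepsilon}$ observations, for some $\varepsilon>0$. The next result shows that the factor $q^{-\gamma}$ must multiply the logarithm.

**Theorem 3 (The square-root law).** *There is a positive function $c(A)$ such that, for every $q\in(0,1]$ and every sequence of policies indexed by $T$,*

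$$\limsup_{T\to\infty}\frac{R_T(A,q)}{\log T}\ge\frac{c(A)}{\sqrt q}$$

*for Lebesgue-almost every $A$ without a pure saddle. There is also a segment of $2\times3$ games with exponent $1$ on which this limit superior is at least $c/q$ almost everywhere.*

| Work | Benchmark and feedback | Games | Regret |
|---|---|---|---|
| Ito et al. (2026) | Nash value, $q=0$ | strict pure saddle | $\log T$ |
| Zhang (2026) | Nash value, $q=1$ | all | $\log^2T$ |
| Anonymous (2026) | pure maximin, unknown $q$ | all | $\log T/q$ |
| Anonymous (2026) | pure maximin, unknown $q$ | one $2\times2$ family | $\log T/\sqrt q$ |
| This paper | Nash value, unknown $q$ | $\gamma=0$ | $\log T$ |
| | | $\gamma=1/2$ | $\log T/\sqrt q$ |
| | | $\gamma=1$ | $\log T\log\log T/q$ |

Table 1: Upper bounds, omitting constants that depend on the game. The last three rows describe one policy and cover all games.

## 3 THE POLICY

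The policy makes a bounded number of *attempts*. Each begins with a *search stage*, which looks for a well-sampled subgame that explains the opponent's play. A *reward stage* then tracks that subgame's optimal strategies using every reward. If all attempts end, a final *revealed-action stage* uses only revealed rounds.

The parameters are a small $\delta>0$, with $1/\delta$ a power of two, and a large integer $K$. They depend only on $m,n,\kappa$ and are chosen in that order. Put

$$\sigma=\frac1{8\kappa m(m+n)},\qquad h=\frac{2L}{\delta^2},\qquad N_0=\Big(\frac{8m}{\delta^2}\Big)^2L.$$

**Rough estimates.** An entry is *known* once it has been played on $h$ revealed rounds of the current attempt. Its rough estimate $\widehat A_{ij}$ is the mean of those $h$ rewards. These estimates settle the structural questions that the policy asks.

**Lemma 1.** *For small $\delta$, entrywise $\delta$-accurate estimates of derived matrices determine their essential rows, their tight columns, the order of their values, whether a column cuts $X(M)$, and whether centered columns are linearly independent.*

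*For $M$ with essential rows $S$, they also give $\bar x\in\Delta_S$ within $O(\delta)$ of $X(M)$. Every $x\in\mathbb R^S$ with sum one and $|x-\bar x|\le\sigma$ has $x_i\ge2\sigma$ on $S$, and has $x^\top M_j\ge v(M)$ on all columns that are not tight.*

The proof is in Appendix A. Tests stated below in terms of $A$ are carried out through this lemma. If inaccurate estimates make a step impossible, the policy plays arbitrarily.

**Probes.** A *probe* on rows $S$ with length $N\ge N_0$ is a run of Exp3.P with an enlarged bonus. Put $\eta=\sqrt{L/N}$. An *exploring* probe has $\zeta=4mh/N\le\eta$, and other probes have $\zeta=0$. It plays

$$p_t=(1-2m\eta-\zeta)w_t+2m\eta\operatorname{Unif}(S)+\zeta\operatorname{Unif}([m]),$$

where $w_t\in\Delta_S$ is given by

$$w_{ti}\propto\exp\Big(\eta\sum_{s<t}\widetilde g_{si}\Big),\qquad\widetilde g_{ti}=\frac{\mathbf 1\{I_t=i\}(1+r_t)/2+2\eta}{p_{ti}}.$$

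An exploring probe also returns the row averages $\widehat g_i=N^{-1}\sum_t\mathbf 1\{I_t=i\}r_t/p_{ti}$ for all $i\in[m]$.

**The search stage.** This stage makes passes at levels $\ell=1,1-\delta,1-2\delta,\dots$. A pass is abandoned as soon as the sum of $\ell-r_t$ over its rounds exceeds $N_0$. Each pass has three steps.

1. Repeat exploring probes on $[m]$ of length $N_0$ until one has average reward at most $\ell+3\delta$. From that probe, set $S_1=\{i:\widehat g_i\ge\max_k\widehat g_k-1/(2\kappa)\}$.
2. Run nonexploring probes on $S_1$ of lengths $N_0,2N_0,4N_0,\dots$ until one contains at least $K^3L$ revelations. Call its length $N_1$ and set $\widehat q=K^3L/N_1$. From now on, a column is *frequent* in a period of length $N$ if it is revealed at least $\delta\widehat qN$ times in that period.
3. Repeat exploring probes of length $N_1$, the first on $S_1$ and the others on $[m]$. After each, let $F$ be its frequent columns, and let $S_0$ be those of its rows whose entries in $F$ are all known. *Accept* $(S_0,F)$ and finish the search if $S_0\ne\emptyset$ and

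$$v(\widehat A_{S_0,F})\ge\max_{i\in[m]}\widehat g_i-\frac1{4\kappa}.\tag{4}$$

**The reward stage.** Let $S$ be the essential rows of $A_{S_0,F}$. Put $u=v(A_{S_0,F})=v(A_{S,F})$ and $X=X(A_{S,F})$. The attempt ends as soon as some column is known on all rows in $S$ and cuts $X$. If every entry of $A_{S,F}$ is at least $u$, so that $X=\Delta_S$, play uniformly on $S$ until that happens.

Otherwise, play in blocks whose length starts at $N=\lceil KL/\widehat q\rceil$. Put $\beta=K/\sqrt{\widehat q}$, so that $\beta/N\le1/2$. Two learners share the rounds:

| Learner | Domain | Step size | Probability of acting |
|---|---|---|---|
| Main | $D=\{x\in\Delta_S:\min_{i\in S}x_i\ge\sigma\}$ | $1/(N\sqrt{\widehat q})$ | $1-\beta/N$ |
| Side | $\{x\in\Delta_{[m]}:\min_ix_i\ge\delta\}$ | $1/\sqrt\beta$ | $\beta/N$ |

Both start anywhere in their domains. The choice of learner is part of the fresh draw of $I_t$. The acting learner samples from its point $x$ and takes a projected gradient step along $r_te_{I_t}/x_{I_t}$.

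After a block, let $F'$ be its frequent columns. Call the block *informative* if $v(A_{S,F'})=u$ and no column in $F$ cuts $X(A_{S,F'})$. In that case, estimate $A_{ij}$, for $i\in S$ and $j\in F'$, by the mean $\widetilde A_{ij}$ of $\mathbf 1\{I_t=i\}r_t/p_{ti}$ over the first $\lceil\delta\widehat qN\rceil$ revealed plays of $j$ in the block. Restart the main learner at

$$\widetilde x\in\arg\max\Big\{\min_{j\in F'}x^\top\widetilde A_j:\ x\in\Delta_S,\ \min_{i\in S}x_i\ge2\sigma\Big\},\tag{5}$$

and double $N$. After an uninformative block, continue without a restart. The attempt also ends after $\lceil KL/\sqrt{\widehat q}\rceil$ uninformative blocks.

**The revealed-action stage.** Appendix C constructs this stage and proves the following bound.

**Lemma 2.** *If $\kappa(A)\le\kappa$ and $q>0$, the revealed-action stage has expected deficit at most $C_1L\log L/q$, where $C_1$ does not depend on $K$.*

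> **Algorithm 1.** Input: $m,n,T,\kappa$. Stop after $T$ rounds.
>
> 1. Repeat $\lceil\log L\rceil$ times: discard all statistics, run the search stage, and run the reward stage until the attempt ends.
> 2. Discard all statistics and run the revealed-action stage.

## 4 REGRET ANALYSIS

We show that when $\gamma\le1/2$, an attempt can end only if the opponent gives up a surplus of order $L/q$ in expectation. These surpluses pay for the final stage. Constants $C,c>0$ may depend on $m,n,\kappa,\delta$, but not on $K$. Constants in $O(\delta)$ depend only on $m,n,\kappa$. Within a probe or block, $\bar y$ denotes the empirical distribution of the opponent's columns, including hidden ones.

**Confidence statements.** With probability at least $1-1/(4T)$, all of the following hold (Appendix B).

- Every rough estimate is $\delta$-accurate, and every completed exploring probe has $|\widehat g_i-(A\bar y)_i|\le\delta$.
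- On every interval of $t$ rounds, $|\sum_s(r_s-A_{I_sJ_s})|\le\sqrt{2tL}$.
- On every interval, the numbers of revelations, plays of a row, revealed plays of a column, and revealed plays of an entry lie in $[\mu/2-L,\,2\mu+L]$. Here $\mu$ sums the corresponding probabilities given the past and the current column.
- In every probe on $S$ of length $N$, for all $i\in S$ and $\tau\le N$,

$$\sum_{t\le\tau}(A_{iJ_t}-A_{I_tJ_t})+\eta\sum_{t\le\tau}\frac1{p_{ti}}\le C_0\sqrt{NL}\le\frac{\delta N}4,\qquad C_0=30m.\tag{6}$$

Inequality (6) also holds with $r_t$ in place of $A_{I_tJ_t}$.

We stop the analysis at the first violation. This is a stopping time, and it changes the regret bound by at most a constant. Below, a search accepts or an attempt ends only if it does so before a violation.

The count bounds for the last two probes in Step 2 give $q/5\le\widehat q\le3q$. They also bound every probe length by $5K^3L/q$. In a period with $\widehat qN\ge KL$, they give $\bar y_j\ge\delta/20$ for frequent columns and $\bar y_j<12\delta$ for the others. Conditioning $\bar y$ on the frequent set $F$ therefore yields, for every row set $S$,

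$$v(A_{S,F})\le\max_{i\in S}(A\bar y)_i+24n\delta.\tag{7}$$

**Nearly optimal play.** By (K2), some $x^\circ\in X(A)$ has $x^\circ_i\ge1/(m\kappa)$ on $S^*$. Suppose that $\max_{i\in S^*}(A\bar y)_i\le v+5\delta$. Then

$$(A\bar y)_i\ge v-O(\delta)\ \ (i\in S^*),\qquad\text{and, if }\gamma=0,\quad(A\bar y)_i\le v-\frac1\kappa+O(\delta)\ \ (i\notin S^*).\tag{8}$$

The first claim follows from $x^{\circ\top}A\bar y\ge v$. For the second, use Proposition 1(b), noting that entries are values of $1\times1$ derived matrices. A column that is not identically $v$ on $S^*$ has an entry of at least $v+1/\kappa$ there, so its frequency is at most $5\kappa\delta$. Every remaining column is at most $v-1/\kappa$ outside $S^*$.

**The cost of the search.** The second sum in (6) forces an opponent who suppresses an essential row to pay for doing so.

**Lemma 3.** *An accepted pair satisfies $u=v(A_F)\ge v$. The deficit of the search stage is at most*

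$$\Gamma_0-c\,\frac{K^3L}q\,\mathbf 1\{\text{it accepts with }u>v\},$$

*where $\Gamma_0=CL$ if $\gamma=0$ and $\Gamma_0=CK^{3/2}L/\sqrt q$ otherwise. At $q=0$ it never accepts, and the second term is omitted.*

*Proof.* By (4) and (7), $u\ge v(A_F)-1/(4\kappa)-O(\delta)$. Since $u\le v(A_F)$, property (K2) gives equality. If $u>v$, then $u\ge v+1/\kappa$. In that case, (6) and (7) show that the accepted probe has average payoff at least $u-O(\delta)$, and hence deficit at most $-\delta N_1$.

First consider a pass with $\ell\ge v+\delta$ that lasts $t$ rounds. The abandonment rule bounds its deficit by

$$N_0+2-\delta t+\sqrt{2tL}\le CL-\delta t/2.$$

There are at most $2/\delta$ such passes. If one accepts, then $t\ge N_1\ge K^3L/(3q)$, which supplies the negative term.

Next consider the at most three passes with $v-2\delta\le\ell<v+\delta$. In Step 1, a probe with average reward above $\ell+3\delta$ has nonpositive deficit, and the last probe has deficit at most $2N_0$. If Step 1 finishes, (6) gives $v\le\max_i(A\bar y)_i\le v+5\delta$. By (8), $S_1\supseteq S^*$, with equality if $\gamma=0$.

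Every probe of such a pass thus contains $S^*$. Averaging (6) with weights $x^\circ$ bounds its deficit, and its sum of $v-r_t$, by $C_0\sqrt{NL}\le\delta N/4$ at all times. After $t$ rounds of the pass, the lengths of the started probes sum to at most $3t+N_0$. Hence $\sum(v-r_s)\le\delta t+N_0$. The pass with $v-2\delta\le\ell<v-\delta$ is therefore never abandoned, and no lower level is reached.

If $\gamma=0$, Step 2 uses only rows in $S^*$ and has nonpositive deficit. Otherwise its deficit is a geometric sum bounded by $CK^{3/2}L/\sqrt q$.

In Step 3, consider a completed probe on $[m]$, or on $S^*$ when $\gamma=0$. We claim that it is accepted if its deficit is at least $-C_0\sqrt{N_1L}$. Averaging (6) with weights $x^\circ$ gives $\sum_t1/p_{ti}\le2C_0m\kappa N_1$ for $i\in S^*$. For frequent $j$, Cauchy–Schwarz gives

$$\sum_{t:J_t=j}p_{ti}\ge\frac{(\delta N_1/20)^2}{2C_0m\kappa N_1}=cN_1.$$

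Since $qN_1\ge K^3L/3$, entry $(i,j)$ is known when $K$ is large. Thus $S^*\subseteq S_0$ and $v(A_{S_0,F})\ge v$. Inequality (6) also gives $(A\bar y)_i\le v+\delta$ for the probe's rows, and (8) covers any remaining rows. So (4) holds, which proves the claim.

Every rejected probe after the first therefore has negative deficit. The first and last probes each have deficit at most $C_0\sqrt{N_1L}$, which suffices when $\gamma>0$. When $\gamma=0$, the first probe plays outside $S^*$ at most $CL$ times. If it is rejected, its deficit is below $-C_0\sqrt{N_1L}$ and cancels that of the last probe. Finally, acceptance with $u>v$ makes the last probe's deficit at most $-\delta N_1$. ∎

**The cost of the reward stage.** The side learner makes the opponent pay for withholding the columns needed to improve the estimate.

**Lemma 4.** *Given the history at its start, the reward stage has expected deficit at most $CK^2L/q$. If $u=v$ and $\gamma=0$, its deficit is nonpositive and it never ends. If $u=v$ and $\gamma=1/2$, its expected deficit is at most*

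$$\frac{CKL}{\sqrt q}-c\,\frac{K^2L}q\Pr(\text{it ends}).$$

*Proof.* Let $H$ count the rounds whose column cuts $X$. While the stage lasts, such a column has an unknown entry in rows $S$. Each play of the column reveals that entry with probability at least $q\sigma/2$. Hence $\mathbb EH\le2mnh/(q\sigma)\le CL/q$. Uniform play, used when $X=\Delta_S$, has deficit at most $2H$.

Now suppose that blocks are used. Let $U$ count the uninformative blocks. Since informative blocks double $N$, at most $U+L$ blocks start. For large $K$, the count bounds show that every frequent column is known on $S$. The test after each block is therefore decidable. Moreover, if the stage continues after an informative block, no column in $F'$ cuts $X$, so $X(A_{S,F'})=X$.

Projected gradient ascent with step $a$ and gradients $g_t$ satisfies, for every $x$ in its domain,

$$\sum_t\langle x-x_t,g_t\rangle\le\frac{|x-x_1|^2}{2a}+\frac a2\sum_t|g_t|^2.\tag{9}$$

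We set a learner's gradient to zero when it does not act.

*Main rounds.* Let $e$ be the largest entry error in (5), and set $e=0$ if the block causes no restart. Each error is a stopped martingale sum divided by $\lceil\delta\widehat qN\rceil$, and $p_{ti}\ge\sigma/2$. Given the start of the block, therefore, $\mathbb Ee^2\le C/(\widehat qN)$.

By Lemma 1, the feasible set in (5) meets $X$. Hence $\min_{j\in F'}\widetilde x^\top A_j\ge u-2e$, and (K1) gives $\operatorname{dist}(\widetilde x,X)\le2\kappa e$. If $2\kappa e\le\sigma$, the nearest point lies in $D$. Otherwise every point of $X\cap D$ is within $2\le4\kappa e/\sigma$ of $\widetilde x$. In both cases, $\operatorname{dist}(\widetilde x,X\cap D)\le Ce$.

Apply (9) between restarts, comparing with the point of $X\cap D$ nearest to the starting point. This comparator earns at least $u\ge v$ on every column that does not cut $X$. The first start costs $CN\sqrt{\widehat q}\le CKL/\sqrt q$. Each block adds at most $C/\sqrt q$ through its gradients, and at most $CN\sqrt{\widehat q}\,\mathbb Ee^2\le C/\sqrt q$ through a possible restart. The gradients have conditional mean $(1-\beta/N)A_{S,J_t}$, so the expected deficit on main rounds is at most

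$$\frac{CKL}{\sqrt q}+\frac C{\sqrt q}(\mathbb EU+L)+2\,\mathbb EH.\tag{10}$$

*Side rounds.* In one block, the side gradients have conditional mean $(\beta/N)A_{J_t}$ and satisfy $\mathbb E\sum|g_t|^2\le C\beta$. Thus $\mathbb E|\sum_t(g_t-(\beta/N)A_{J_t})|\le C\sqrt\beta$. Apply (9) to all points $(1-m\delta)e_i+\delta\mathbf 1$ at once. The expected side deficit in the block is at most

$$2m\delta\beta+C\sqrt\beta-\frac\beta N\,\mathbb E\max_i\sum_t(A_{iJ_t}-v).\tag{11}$$

The maximum is nonnegative, even for an interrupted block. By (7) and (K2), it is at least $N/(2\kappa)$ in a completed block with $v(A_{F'})>v$. Let $U^+$ count these blocks.

For small $\delta$ and large $K$, we have $C/\sqrt q+2m\delta\beta+C\sqrt\beta\le\beta/(4\kappa)$. Adding (10) and (11) over the stage bounds its expected deficit by

$$\frac{CKL}{\sqrt q}+2\,\mathbb EH+\frac\beta{4\kappa}\,\mathbb E(U-2U^+).\tag{12}$$

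The cap on $U$ gives the general bound $CK^2L/q$.

Suppose now that $u=v$ and $\gamma\le1/2$. Lemma 3 and Proposition 1(a) give $X\subseteq X(A_F)=X(A)$. No column cuts $X$, so $H=0$. In particular, uniform play has nonpositive deficit and never ends. If $\gamma=0$, then $S\subseteq S^*$, and uniform play is used by Proposition 1(b).

If blocks are used and $v(A_{F'})=v$, then $v(A_{S,F'})=v$ and $X(A_{S,F'})\subseteq X(A_{F'})=X(A)$. Such a block is informative, so $U^+\ge U$. The stage ends only if $U\ge KL/\sqrt{\widehat q}$. Substituting into (12) finishes the proof. ∎

**Proof of Theorem 1.** If $\gamma=1$, Lemmas 3 and 4 bound each attempt by $CK^2L/q$. Adding the $\lceil\log L\rceil$ attempts and Lemma 2 proves the last line of (3). If $\gamma=0$ and $q=0$, the first search never finishes and costs at most $CL$.

Let $\gamma\le1/2$ and $q>0$. When a search accepts with $u>v$, its surplus $cK^3L/q$ exceeds the reward stage's cost $CK^2L/q$ by at least $K^2L/q$, provided that $K$ is large. An attempt that ends with probability $p$ therefore has expected deficit at most

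$$\Gamma-c\,p\,\frac{K^2L}q,\qquad\Gamma=\begin{cases}CL,&\gamma=0,\\CK^{3/2}L/\sqrt q,&\gamma=1/2.\end{cases}$$

Increase $K$ so that $cK^2L/q\ge\Gamma+C_1L/q$ for all $q\in(0,1]$. Let $V_k$ be the largest conditional expected future deficit when $k$ attempts remain. Lemma 2 gives $V_0\le C_1L\log L/q$, and

$$V_k\le\max_{p\in[0,1]}\Big\{(1-p)\Gamma+p\Big(V_{k-1}-\frac{C_1L}q\Big)\Big\}=\max\Big\{\Gamma,\ V_{k-1}-\frac{C_1L}q\Big\}.$$

Hence $V_{\lceil\log L\rceil}\le\Gamma$, which proves the first two lines of (3). ∎

## 5 MATCHING LOWER BOUNDS

Rewards in this section take values in $\{-1,1\}$, and constants may depend on the games. Theorem 2(b) is proved in Appendix D.

**A hard alternative for every game.** We prove Theorem 2(a). By (2), there are $y\in Y(A)$ and $x'\notin X(A)$ with $x'\in X_{\rm avg}(y)$. If $\gamma=1$, choose them with $x'\in X_{\rm col}(y)$. Take a column $j$ and $\alpha>0$ such that $x'^\top A_j<v-\alpha$. Fix $x^*\in X(A)$ and put $z=A_j-(v-\alpha)\mathbf 1$. Then

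$$x'^\top z<0<x^{*\top}z,\qquad x'^\top Ay=x^{*\top}Ay=v.$$

Choose $\lambda\in(0,1]$ so that $Ay\pm\lambda z$ has entries in $(-1,1)$. Columns of $A'$ that are not specified below equal a constant in $(v,1)$.

If $\gamma=1/2$, let $A'_1=Ay-\lambda z$ and $A'_2=Ay+\lambda z$. Put $y'=(e_1+e_2)/2$ and $j'=1$. A mixture of $x'$ and $x^*$ is orthogonal to $z$, so $v(A')=v$. Testing against this mixture, $x'$ and $x^*$ shows that $Y(A')=\{y'\}$. Securing $v$ on the first two columns is enough for optimality, while the best reply $x'$ is not optimal. Thus $\gamma(A')=1/2$.

If $\gamma=1$, then $y_j=0$. Let $A'$ agree with $A$ on the support of $y$, and let $A'_j=Ay-\lambda z$. Put $y'=y$ and $j'=j$. The pair $(x',y)$ is an equilibrium of $A'$ with value $v$. The strategy $x^*$ secures $v$ on the support of $y$ but not on column $j$. Thus $\gamma(A')=1$.

For a small $a>0$, put $\tau=\lceil a\min\{T,q^{-2\gamma}\}\rceil$ and $\rho=a/\sqrt\tau$. For $\tau$ rounds, the opponent draws its columns independently from

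$$(1-\lambda\rho)y+\lambda\rho e_j\quad\text{in }A,\qquad\qquad(1-\rho)y'+\rho e_{j'}\quad\text{in }A'.$$

Afterwards it plays optimally, so later expected deficits are nonnegative. During the first $\tau$ rounds, row $i$ has expected deficit at least $\lambda\rho(\alpha-z_i)$ in $A$, and at least $\lambda\rho z_i$ in $A'$.

Measure the feedback from one round by squared Hellinger distance, defined as one minus the affinity. A hidden round contributes at most $C\rho^2$, since the row means differ by $O(\rho)$. A revealed round contributes at most $1$. If $\gamma=1$, it contributes at most $\rho$, because the two feedback laws share mass $1-\rho$.

Conditioning round by round, the histories before any $t\le\tau$ have squared Hellinger distance at most $(\tau-1)(C\rho^2+q\rho^{2\gamma-1})\le Ca$. For small $a$, their total variation distance is at most $\alpha/4$. The entries of $z$ differ by at most $2$, so the two expected deficits sum to at least $\lambda\rho\alpha/2$ in each round. The regrets therefore sum to at least $\lambda a\alpha\sqrt\tau/2$. ∎

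**The logarithm multiplies the price.** We prove Theorem 3. The opponent deviates in proportion to the learner's estimation error, like the informed trader of Kyle (1985). The passage to almost every matrix is in the spirit of Rissanen (1984).

We use the standard description of nondegenerate games (Bohnenblust et al., 1950). Outside a closed null set, a matrix has a unique equilibrium with locally constant supports. Its column strategy $y$ is the only vector on the column support that sums to one and equalizes the rows of the row support.

Cover the nondegenerate games in the open cube that have no pure saddle by countably many small balls, and fix one ball $\mathcal U$. After relabeling, $y_1$ and $y_2$ are bounded away from zero on $\mathcal U$. The entries are bounded away from $\pm1$, and $y$ depends only on the differences between rows.

For $A\in\mathcal U$, put

$$d=\frac{y_1e_2-y_2e_1}{y_1+y_2},\qquad A^\theta=A+\theta\,\mathbf 1d^\top.$$

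Since $d^\top y=0$, all matrices $A^\theta\in\mathcal U$ have the same $y$ and the same value. Draw $\theta$ uniformly from a set $\Theta$ of such parameters with Lebesgue measure $|\Theta|>0$. Let $\mu_t$ be its posterior mean given the actions and feedback observed before round $t$, and let $V_t=\mathbb E(\theta-\mu_t)^2$. The opponent plays

$$y+s_t(e_1-e_2),\qquad s_t=\sqrt q\,(\theta-\mu_t).$$

This is a distribution when $\mathcal U$ is small. Row $i$ has expected deficit at least $s_t(\theta-A_{i1}+A_{i2})$. Given the observed history, $I_t$ is independent of $\theta$ and $s_t$ has mean zero. The average regret is therefore at least $\sqrt q\,\Sigma_T$, where $\Sigma_T=\sum_{t\le T}V_t$.

Compare the feedback law with the one for parameter $\mu_t$ and no deviation. The Kullback–Leibler divergence is at most $Cs_t^2$ on a hidden round, and at most $C(\theta-\mu_t)^2$ on a revealed round. Round $t$ thus adds at most $CqV_t$ to the mutual information between $\theta$ and the history. The constant depends only on $\mathcal U$. The Gaussian entropy bound and $V_T\le\Sigma_T/T$ give

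$$Cq\,\Sigma_T\ge\log|\Theta|+\frac12\log\frac T{2\pi e\,\Sigma_T}.\tag{13}$$

Either $\Sigma_T>\sqrt T$, or the right side is at least $\frac14\log T-O(1)$. For all large $T$, the average regret is therefore at least $2c\log T/\sqrt q$, where $c>0$ depends only on $\mathcal U$.

With binary rewards, the worst-case regret is a supremum of continuous functions of the matrix, so it is measurable. Suppose that its limit superior, after division by $\log T$, is below $c/\sqrt q$ on a subset of $\mathcal U$ with positive measure. Then for some $T_0$, a set of positive measure has regret at most $c\log T/\sqrt q$ for all $T\ge T_0$. Apply Fubini's theorem twice: first fix the row differences, which fixes $d$, and then move the first row along $d$. This gives a set $\Theta$ that contradicts the previous paragraph.

For the last claim, take

$$A^\theta=\frac12\begin{pmatrix}1-\theta&-1+\theta&0\\-1-\theta&1+\theta&0\end{pmatrix},\qquad|\theta|<\frac14.$$

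The value is zero and $e_3$ is optimal, so the exponent is $1$. The opponent plays column 3 with probability $1-q$. Otherwise it plays $(1/2+s_t,\,1/2-s_t,\,0)$ with $s_t=\theta-\mu_t$. The expected deficit is $qV_t$, and each kind of feedback contributes information at most $Cq^2V_t$. Thus (13) holds with $q^2$ in place of $q$, and the same argument gives the bound $c/q$. ∎

## 6 CONCLUSION

The price of hidden actions depends on what an optimally playing opponent must disclose. Its average effect on rewards may identify the learner's optimal strategies, the columns it uses may identify them, or it may hold a relevant column in reserve. These cases cost $1$, $q^{-1/2}$ and $q^{-1}$, and there are no others.

Three questions remain. Our bounds for $\gamma=1$ differ by a factor $\log\log T$. Our constants are large, and removing the input $\kappa$ costs a slowly growing factor. Finally, unlike the pure maximin policy of Anonymous (2026), ours carries no simultaneous worst-case $\widetilde O(\sqrt T)$ guarantee. The $\sqrt T$ term in Theorem 2(a) is attained separately by Exp3 (Auer et al., 2002).

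## A GAME STRUCTURE

### A.1 Proof of Proposition 1

(a) Any $y\in Y(A_F)$ belongs to $Y(A)$. Hence $X(A)\subseteq X(A_F)\subseteq X_{\rm col}(y)=X(A)$.

(b) Suppose that $\gamma=0$. Essential rows are best replies to every $y\in Y(A)$, and every such best reply is optimal. Thus rows in $S^*$ have all entries at least $v$, and other rows earn less than $v$ against every $y\in Y(A)$.

Let $F^*$ be the set of columns that equal $v$ throughout $S^*$. Then $Y(A)\subseteq\Delta_{F^*}$. Within this simplex, $Y(A)$ is defined by the inequalities $(Ay)_i\le v$ for $i\notin S^*$, and equally by their strict versions. It is nonempty, closed and relatively open, so it equals $\Delta_{F^*}$. This gives the stated condition, and every pair in $S^*\times F^*$ is a pure saddle.

Conversely, the condition gives $Y(A)\subseteq\Delta_{F^*}$ and $X_{\rm avg}(y)=\Delta_{S^*}\subseteq X(A)$ for every $y\in Y(A)$.

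(c) Let $(x^*,y)$ be the equilibrium. Strict complementarity (Goldman & Tucker, 1956) gives $x^{*\top}A_j>v$ when $y_j=0$, and $(Ay)_i<v$ when $x^*_i=0$. For $x\in X_{\rm col}(y)$, the strategy $x^*+\varepsilon(x-x^*)$ is then optimal for small $\varepsilon>0$. Uniqueness forces $x=x^*$, so $\gamma\le1/2$. If the equilibrium is pure, then $X_{\rm avg}(y)=\{x^*\}$ and $\gamma=0$. Otherwise there is no pure saddle, and (b) excludes $\gamma=0$. ∎

### A.2 Proof of Lemma 1

Values and singular values change by $O(\delta)$ under the perturbation. The polytope of strategies

$$P=\{x:\min_jx^\top\widehat M_j\ge v(\widehat M)-2\delta\}$$

contains $X(M)$. By (K1), each of its points is within $4\kappa\delta$ of $X(M)$. Linear programs over $P$ therefore approximate the remaining numbers in (K2) to within $O(\delta)$. Comparing with $\pm1/(2\kappa)$ determines all their signs.

Over $P$, maximize each coordinate $x_i$ and each payoff $x^\top\widehat M_j$, and average these at most $m+n$ maximizers. The average is within $4\kappa\delta$ of a point of $X(M)$, obtained by averaging their nearest points. At that point, essential rows have probability at least $1/(2\kappa(m+n))$. Columns that are not tight pay at least this much above $v(M)$. Deleting the inessential coordinates of the average and normalizing gives $\bar x$. The definition of $\sigma$ gives the remaining claims. ∎

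## B CONFIDENCE STATEMENTS

The Hoeffding–Azuma inequality gives the statements about rough estimates and reward sums. For an indicator $Z$ with conditional mean $\mu$, we have $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\mu)$, which gives the count bounds. In an exploring probe, $p_{ti}\ge4h/N$. Freedman's inequality bounds the error of $\widehat g_i$ by $\sqrt{L/(2h)}+L/(3h)\le\delta$. Each statement fails with probability at most $2e^{-L}$.

To prove (6), put $s_t=(1+r_t)/2$ and $G=\max_{i\in S}\sum_{t\le\tau}\widetilde g_{ti}$. Since $p_{ti}\ge2\eta$ and $p_{ti}\widetilde g_{ti}\le2$, we have $\eta\widetilde g_{ti}\le1$. The exponential-weights inequality gives

$$G\le\frac{\log m}\eta+\sum_{t\le\tau}\sum_{i\in S}w_{ti}\big(\widetilde g_{ti}+\eta\widetilde g_{ti}^2\big).$$

Multiply by $1-2m\eta-\zeta$ and use $(1-2m\eta-\zeta)w_{ti}\le p_{ti}$. The quadratic terms contribute at most $2m\eta G$, so

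$$(1-4m\eta-\zeta)G\le\sum_{t\le\tau}s_t+(2m+1)\sqrt{NL}.$$

Since $4m\eta+\zeta\le(4m+1)\eta\le1/2$, this gives $G\le\sum_{t\le\tau}s_t+(12m+4)\sqrt{NL}$.

The variable $Y_t=s_t\mathbf 1\{I_t=i\}/p_{ti}$ is nonnegative. Its conditional mean is $(1+A_{iJ_t})/2$, and its second moment is at most $1/p_{ti}$. Hence $\mathbb Ee^{-\eta Y_t}\le\exp(-\eta\,\mathbb EY_t+\eta^2/p_{ti})$. By Ville's inequality, except with probability $e^{-L}$, every $\tau\le N$ satisfies

$$G\ge\sum_{t\le\tau}\Big(Y_t+\frac{2\eta}{p_{ti}}\Big)\ge\sum_{t\le\tau}\frac{1+A_{iJ_t}}2+\eta\sum_{t\le\tau}\frac1{p_{ti}}-\sqrt{NL}.$$

The two bounds on $G$ give (6) for $r_t$, with constant $24m+10$. Replacing rewards by their means adds at most $\sqrt{2NL}$. The last inequality in (6) follows from $N\ge N_0$ when $\delta\le1/16$.

There are at most $20mnT^2$ statements in total. A union bound and the definition of $L$ give failure probability at most $1/(4T)$. ∎

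## C THE REVEALED-ACTION STAGE

This stage changes its state only on revealed rounds. Since $B_t$ is independent of the past and of both actions, its expected deficit is $1/q$ times its expected deficit on revealed rounds. We count only those rounds below, and we again stop at the first inaccurate rough estimate.

Three ingredients follow Zhang (2026): optimistic completion, which goes back to R-max (Brafman & Tennenholtz, 2002), an interior reference strategy, and the ordering of independent columns by accuracy.

### C.1 Construction

Let $M$ be $A$ with its unknown entries replaced by $1$, and record reward $1$ when an unknown entry is played. Then $u:=v(M)\ge v$, and these substitutions overstate the total payoff by at most $2mnh$. The matrix $M$ changes at most $mn$ times, and we restart the procedure below at each change. It suffices to bound the expected sum of $u-p_t^\top M_{J_t}$ between changes by $CL\log L$.

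Lemma 1 gives the essential rows $S$, the tight columns $E$, and the point $\bar x$. Restrict $M$ to the rows $S$. We will stay within distance $\sigma$ of $\bar x$, so columns outside $E$ cause no loss. They trigger no update.

For $j\in E$, start with $N_j=\delta^{-2}$ and let $\widetilde M_j$ be the rough estimate. When column $j$ has been played $2N_j$ times, double $N_j$ and replace $\widetilde M_j$ by the importance-weighted mean of these plays. Clip each entry to within $\delta$ of the rough estimate. Clipping cannot increase the error, and it keeps the error at most $2\delta$.

Let $W$ be the maximum of $1$ and all values taken by $\sqrt{N_j}\|\widetilde M_j-M_j\|_\infty$. There are at most $mnL$ normalized entry errors. Since row probabilities are at least $2\sigma$, Azuma's inequality gives each a sub-Gaussian tail with a constant parameter. Hence

$$\mathbb EW^2\le C\log L.\tag{C.1}$$

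An *epoch* lasts until some $N_j$ doubles, so there are at most $nL$ epochs. In an epoch, label the tight columns so that $N_1\ge N_2\ge\cdots$. Let $k$ be the first index with $v(M_{[k]})=u$. It exists because optimal column strategies use only tight columns, and Lemma 1 identifies it. Put

$$\epsilon_j=\min\{N_j,N_k\}^{-1/2},\qquad\widetilde u=v(\widetilde M_{[k]}),\qquad Z=\max\Big\{1,\ \max_j\frac{\|\widetilde M_j-M_j\|_\infty}{\epsilon_j}\Big\}.$$

The quantity $Z$ is used only in the analysis. The $\epsilon_j$ are nondecreasing, $Z\le W$, $Z\epsilon_1\le2\delta$, and $|\widetilde u-u|\le Z\epsilon_1$. From here on, constants do not depend on $\delta$.

Let $a_j$ and $\widetilde a_j$ be the centered versions of $M_j$ and $\widetilde M_j$. Let $\mathcal B$ contain the indices $b$ for which $a_b$ is outside the span of its predecessors. Lemma 1 identifies $\mathcal B$. Write $a_j=\sum_{b\in\mathcal B}c_{jb}a_b$, where $c_{jb}=0$ for $b>j$. For $x$ with sum one and $x^*\in X(M)$, tightness gives $x^\top M_j-u=\langle x-x^*,a_j\rangle$. Therefore

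$$x^\top M_j-u=\sum_{b\in\mathcal B}c_{jb}\,(x^\top M_b-u).\tag{C.2}$$

Let $\widetilde c_j$ be the least-squares coefficients of $\widetilde a_j$ on the vectors $\widetilde a_b$ with $b\in\mathcal B$ and $b\le j$, extended by zero. By (K2), the true and estimated basis matrices have least singular value at least $1/(2\kappa)$. Every column in this regression has error at most $\min\{Z\epsilon_j,2\delta\}$. Hence

$$|c_j|,\ |\widetilde c_j|\le C,\qquad|\widetilde c_j-c_j|\le CZ\epsilon_j.\tag{C.3}$$

For $\theta\in\mathbb R^{\mathcal B}$, let $x(\theta)$ be the point nearest to $\bar x$ that has sum one and satisfies $x^\top\widetilde M_b=\widetilde u+\theta_b$ for all $b\in\mathcal B$. This map is affine and $C$-Lipschitz, and $|x(0)-\bar x|=O(\delta)$. Start the epoch at $\theta=0$ and play $x(\theta)$. After a tight column $j$, update

$$\theta_b\leftarrow(1-\epsilon_j^2)\,\theta_b+\lambda\epsilon_b^2\,\widetilde c_{jb}\qquad(b\in\mathcal B).\tag{C.4}$$

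Whenever $\widetilde c_{jb}\ne0$, we have $\epsilon_b\le\epsilon_j$. Thus $|\theta|\le C\lambda$ throughout. Fix $\lambda\in(0,1]$, depending only on $m,n,\kappa$, so that $|x(\theta)-\bar x|\le\sigma$ for all small $\delta$.

### C.2 Proof of Lemma 2

Define vectors indexed by $\mathcal B$ through

$$\omega_b=\frac{x(\theta)^\top M_b-u}{\epsilon_b},\qquad g_{jb}=\epsilon_bc_{jb}.$$

By (C.2), column $j$ pays $u+\langle g_j,\omega\rangle$, and $|g_j|\le C\epsilon_j$. Moreover,

$$\omega_b-\frac{\theta_b}{\epsilon_b}=\frac{\widetilde u-u+x(\theta)^\top(M_b-\widetilde M_b)}{\epsilon_b}.$$

The right side has absolute value at most $2Z$. One update moves $x(\theta)$ by at most $C\epsilon_j^2$, so it changes the right side by at most $CZ\epsilon_j^2$. Together with (C.3) and (C.4), this shows that the updated vector is

$$\omega'=(1-\epsilon_j^2)\,\omega+\lambda g_j+\epsilon_j^2\xi,\qquad|\xi|\le CZ.\tag{C.5}$$

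Let $\omega^\dagger$ be any fixed vector with $|\omega^\dagger|\le Z$, and put $\psi=\omega-\omega^\dagger$. Then $\psi$ also satisfies (C.5), with $C+1$ in place of $C$. Convexity gives

$$|\psi'|^2\le(1-\epsilon_j^2)|\psi|^2+\epsilon_j^2|\xi|^2+2\lambda\langle g_j,\psi\rangle+2\lambda\epsilon_j^2|g_j|\,(|\psi|+|\xi|)+\lambda^2|g_j|^2.$$

Using $2\lambda|g_j||\psi|\le|\psi|^2+\lambda^2|g_j|^2$, we obtain a constant $C_2$, independent of $\omega^\dagger$, such that

$$u-x(\theta)^\top M_j\le\frac{|\psi|^2-|\psi'|^2}{2\lambda}+C_2Z^2\epsilon_j^2-\langle g_j,\omega^\dagger\rangle.\tag{C.6}$$

By the choice of $k$ and (K2), some $x^\dagger\in\Delta_S$ earns at least $u+1/\kappa$ on every column $j<k$. Choose

$$\omega^\dagger_b=s\,\frac{x^{\dagger\top}M_b-u}{\epsilon_b},\qquad s=\kappa C_2Z^2\epsilon_1^2.$$

Since $Z\epsilon_1\le2\delta$, we have $|\omega^\dagger|\le Z$ for small $\delta$. By (C.2), $\langle g_j,\omega^\dagger\rangle=s\,(x^{\dagger\top}M_j-u)$.

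For $j<k$, we have $\epsilon_j=\epsilon_1$, so the last two terms of (C.6) have a nonpositive sum. For $j\ge k$, they sum to at most $CZ^2/N_j$, and column $j$ is played at most $2N_j$ times in the epoch. Initially $|\psi|\le CZ$. Summing (C.6) therefore bounds the loss in any initial part of the epoch by $CW^2$.

There are at most $nL$ epochs, so (C.1) gives the bound $CL\log L$ between changes of $M$. Adding the at most $mn+1$ such periods and the substitution cost $2mnh$, and dividing by $q$, proves the lemma. ∎

## D TWO KNOWN CANDIDATES

We prove Theorem 2(b). Take $\kappa=\max\{\kappa(A),\kappa(A')\}$, and allow $\delta$ and $K$ to depend on the pair. If $\gamma(A)=1$, Theorem 1 applies.

If the values differ, call them $v_+>v_-$. Play an optimal strategy of the game with value $v_+$ until $\sum(v_--r_t)>CL$, and then switch to an optimal strategy of the other game. In the first game, the bound on reward sums prevents a switch when $C$ is large. In the second, the regret is at most $CL+2$.

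Suppose that both values equal $v$. If the games share an optimal strategy, play it. Otherwise, repeat exploring probes on $[m]$ until one has average reward at most $v$. Use length $N=N_0$ if $\gamma(A)=0$. Use $N=\lceil K^3L/q\rceil$ and $\widehat q=q$ if $\gamma(A)=1/2$.

Earlier probes have a negative sum of $v-r_t$. By (6), the sum in the last probe is at most $C_0\sqrt{NL}$, which has the required order. It remains to identify the true game $G$ from that probe, after which the policy plays optimally. Inequality (6) gives $\max_i(G\bar y)_i\le v+\delta$.

If $\gamma(A)=0$, the compact sets $\{Ay:y\in Y(A)\}$ and $\{A'y':y'\in Y(A')\}$ are disjoint. Indeed, a common vector would place every $x'\in X(A')$ in $X_{\rm avg}(y)=X(A)$. For small $\delta$, compactness shows that $\widehat g$ is closer to the set belonging to $G$.

If $\gamma(A)=1/2$, take $2\delta$ below every nonzero difference $|A_{ij}-A'_{ij}|$. Let $F$ be the frequent columns. By (7) and (K2), $v(G_F)=v$. The argument for Step 3 in Lemma 3, with $r_t$ in (6), shows that all entries in the essential rows of $G$ and the columns $F$ are known. Their estimates are within $\delta$ of $G$.

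If both candidates had these properties, they would agree on the essential rows of $A'$ and the columns $F$. Every $x'\in X(A')$ would then lie in $X(A_F)$, which equals $X(A)$ by Proposition 1(a). The games share no optimal strategy, so only the true game has these properties. ∎
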